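\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{problem}{Problem}[section]
\DeclareMathOperator{\sig}{sig}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Sign}{Sign}
\DeclareMathOperator{\Rel}{Rel}

\title{\bf Exact Predefined-Time Circumnavigation of a Target with Bounded Speed and Acceleration using Bearing-Only Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when one agent can orbit a maneuvering target with zero error using only bearings. The agent is a planar single integrator without a speed limit. The target follows no motion model, but bounds on its speed and acceleration are known. The desired bearing is a uniform rotation plus a periodic Lipschitz modulation. For noise-free bearings and sliding-mode solutions, we prove that exact circumnavigation is possible if and only if the desired bearing rate is Lipschitz on no time interval. Uniform rotation is thus excluded, whereas certain arbitrarily small modulations allow exact localization and circumnavigation within a predefined time, from any initial distance and without collision. If the desired rate decreases only with bounded slope, then after a short acquisition maneuver the feedback needs just one integrator and one relay. A second controller covers all admissible modulations and targets with H\"older velocity. Once near the orbit, it has an error that vanishes with the bearing noise level, which it need not know. Finally, a double-integrator agent with bounded input that starts at rest near the orbit can be exact against targets that also have bounded jerk.
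\end{abstract}

\section{INTRODUCTION}

Circumnavigation requires an agent to orbit a target at a set distance. If the target does not cooperate and only its direction can be sensed, the motion that holds the orbit must also produce the missing range information. This dual control task \cite{feldbaum} is known as \textit{bearing-only target localization and circumnavigation} (\textit{BoTLC}).

The estimator-coupled design of \cite{deghat10,deghat14} converges exponentially for a stationary target and to a neighborhood of the orbit for a slowly moving one. Subsequent work produced scalar estimators \cite{cao,brf} and finite-time estimators \cite{chen}. Sui and Deghat \cite{source} obtained predefined-time convergence for a stationary target whose initial position is known to within the orbit radius. Their experiment with a drifting target shows a residual error, and they name unbiased estimation of moving targets as a direction for further work. Zero steady-state error is available for a constant velocity target \cite{unbiased}. For general maneuvers, learning-based methods \cite{gp,lstm} give probabilistic or empirical error levels. We know of no single-agent design that removes the error without a motion model.

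The obstacle is observability: a target that slides along the line of sight does not change the bearing. The classical criteria \cite{nardone,fogel} exclude such ghost targets by combining a polynomial motion model with an observer maneuver. Without a model, each maneuver informs the agent about the range only near the time at which it is made. Exactness therefore needs a maneuver in every time interval, together with a feedback that can use arbitrarily small ones. This paper makes the following contributions.

\begin{itemize}
\item We characterize the periodically modulated bearing profiles along which a single integrator with exact bearings can circumnavigate every target with known speed and acceleration bounds. The bearing rate must be nowhere Lipschitz, and this suffices for zero error after a predefined time. The analogous statement holds for H\"older velocities (\textbf{Theorem~\ref{thm:iff}}). No initial target estimate is used.

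\item For those profiles whose rate decreases with bounded slope, we show that the \emph{bearing} error of a super-twisting loop reveals the sign of the unmeasured \emph{radial} error, however small the latter is. A relay driven by the bearing error then creates a sliding mode on the desired orbit, with no range estimator (\textbf{Theorem~\ref{thm:relay}}).

\item We give one tracking law that is both exact and robust to small bounded noise of unknown level (\textbf{Theorem~\ref{thm:noise}}). For a suitable profile and bounded target acceleration, noise of level $\varepsilon$ causes a radial error $O(\sqrt{\varepsilon}\log^2(1/\varepsilon))$. A noise-free result covers agents with bounded acceleration that start near the orbit of a smoother target (\textbf{Theorem~\ref{thm:double}}).
\end{itemize}

Several ingredients are borrowed. Inferring range from the change of bearing rate between two legs is Ekelund's method \cite{naval}. The super-twisting algorithm and the aim of combining exactness with robustness are due to Levant \cite{levant93,levant98}, and large-gain tunings of the kind used here appear in \cite{shf}. Our choice among time scales follows the idea of Lepskii \cite{lepskii}; see \cite{sh} for a differentiator with an adaptive time scale. In extremum seeking, probing of growing frequency has been used to track a moving optimum without steady-state bias \cite{yilmaz}. Here the probing is a fixed periodic signal and the error becomes identically zero.

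\section{PRELIMINARIES}

\subsection{Useful Lemmas}

Fix $\alpha\in(0,1]$. A function is $C^{1,\alpha}$ if its derivative is $\alpha$-H\"older, which for $\alpha=1$ means Lipschitz. For an interval $I=[t_I-\tau_I,t_I+\tau_I]$, write
\[
\Delta_I f=f(t_I+\tau_I)-2f(t_I)+f(t_I-\tau_I).
\]

\begin{definition}
A \textit{profile} is a Lipschitz function $\theta^*:[0,\infty)\to\mathbb{R}$ such that $\theta^*(t)-\omega^*t$ is periodic for some constant $\omega^*$. Its Lipschitz constant is denoted by $\Omega$. The profile is \textit{$\alpha$-rough} if it is $C^{1,\alpha}$ on no open interval. It is a \textit{ratchet} if its derivative can be taken as
\begin{equation}\label{eq:ratchet}
\dot\theta^*(t)=\sigma(t)-Mt,
\end{equation}
where $M\geq0$ and $\sigma$ is nondecreasing and right-continuous.
\end{definition}

Section~\ref{sec:examples} gives rough profiles with $|\dot\theta^*-\omega^*|$ as small as desired. The next lemma is a form of the classical description of smoothness by second differences \cite{zygmund}.

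\begin{lemma}\label{lem:rough}
Let $\theta^*$ be $\alpha$-rough. For all $g,R>0$ there is $m>0$ such that every interval of length $g$ contains an interval $I$ with
$|\Delta_I\theta^*|\geq\max\{m,R\tau_I^{1+\alpha}\}$.
\end{lemma}

\begin{proof}
Suppose $|\Delta_I\theta^*|\leq R\tau_I^{1+\alpha}$ for all $I$ in some interval $J$. Put $A(t,\tau)=(\theta^*(t+\tau)-\theta^*(t))/\tau$. For $[t,t+2\tau]\subset J$,
\[
2|A(t,2\tau)-A(t,\tau)|=|A(t+\tau,\tau)-A(t,\tau)|\leq R\tau^\alpha .
\]
Summing over the scales $2^{-j}\tau$ gives $|A(t,\tau)-\dot\theta^*(t)|\leq R'\tau^\alpha$ at points of differentiability, where $R'$ depends only on $R$ and $\alpha$. Hence $|\dot\theta^*(t+\tau)-\dot\theta^*(t)|\leq(2R'+R)\tau^\alpha$ for such points in the left half of $J$. This contradicts roughness.

Thus every interval contains some $I$ with $|\Delta_I\theta^*|>R\tau_I^{1+\alpha}$. Divide one period into finitely many pieces of length at most $g/2$, choose such an $I$ in each, and let $m$ be the least of the values $|\Delta_I\theta^*|$. Every interval of length $g$ contains a periodic translate of one piece.
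\end{proof}

We also use the standard existence theorem for differential inclusions \cite{filippov,deimling}: local solutions exist if the right-hand side is locally bounded, has nonempty compact convex values, and is measurable in time and upper semicontinuous in the state.

\subsection{Background and Notations}

The agent obeys $\dot{\bm y}=\bm u$ in $\mathbb{R}^2$. Given $V,L>0$, the class $\mathcal X_\alpha$ consists of all target paths $\bm x$ with
\[
\|\dot{\bm x}(t)\|\leq V,\qquad \|\dot{\bm x}(t)-\dot{\bm x}(t')\|\leq L|t-t'|^\alpha .
\]
In particular, $\mathcal X_1$ contains every target with speed at most $V$ and acceleration at most $L$. Write $\bm x-\bm y=d\,\bm\varphi(\theta)$, where $d>0$ is the distance, $\theta$ is the unwrapped bearing angle, and
\[
\bm\varphi(\theta)=[\cos\theta,\ \sin\theta]^\top,\qquad \bar{\bm\varphi}(\theta)=[\sin\theta,\ -\cos\theta]^\top .
\]
The agent measures $\theta_m=\theta+\nu$, where $\nu$ is measurable and $|\nu|\leq\varepsilon$. Unless stated otherwise, $\nu=0$. It applies $\bm u=u_r\bm\varphi(\theta_m)+u_t\bar{\bm\varphi}(\theta_m)$. With $v_r=\bm\varphi(\theta)^\top\dot{\bm x}$ and $v_t=\bar{\bm\varphi}(\theta)^\top\dot{\bm x}$, we have
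\begin{equation}\label{eq:polar}
\dot d=v_r-u_r+\zeta_r,\qquad d\,\dot\theta=u_t-v_t+\zeta_t,\qquad |\zeta_r|,|\zeta_t|\leq|\nu|\,\|\bm u\| .
\end{equation}
For a desired radius $d^*>0$ and a profile $\theta^*$, the errors are
\[
\delta=d-d^*,\qquad e=\theta^*-\theta .
\]
We use $a_\pm=\max\{\pm a,0\}$ and $\sig^{1/2}(a)=|a|^{1/2}\sign a$. The set $\Sign(a)$ is $\{\sign a\}$ for $a\neq0$ and $[-1,1]$ for $a=0$.

A controller specifies which inputs are allowed for a given record of measurements, which may include $\bm y$. It may be set-valued, as sliding-mode controllers are. A solution is a locally absolutely continuous motion whose input is allowed. All controllers constructed below are causal and do not use $\bm y$.

\subsection{Problem Statements}

\begin{problem}[Exact Circumnavigation]\label{prob}
Given $d^*$, a profile $\theta^*$ and a time $T_c>0$, design a controller with the following property. For every $\bm x\in\mathcal X_\alpha$ and every $\bm y(0)\neq\bm x(0)$, a solution exists on $[0,\infty)$, and every solution satisfies $d(t)>0$ at all times and
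\[
d(t)=d^*,\qquad \theta(t)=\theta^*(t)\pmod{2\pi},\qquad t\geq T_c .
\]
\end{problem}

Localization needs no separate treatment. Once Problem~\ref{prob} is solved, $\hat{\bm x}=\bm y+d^*\bm\varphi(\theta)$ equals $\bm x$ for all $t\geq T_c$.

\section{PROPOSED ALGORITHM}

An acquisition stage on $[0,t_0]$ is followed by one of two tracking laws.

\subsection{Acquisition}\label{sec:acq}

Let $\tau_0=\min\{T_c/8,\ d^*/(12V)\}$ and $t_0=4\tau_0$. On four consecutive legs of duration $\tau_0$, the pair $(u_r,u_t)$ equals
\begin{equation}\label{eq:acq}
\Big(-V-\frac{d^*}{\tau_0},\,0\Big),\qquad(0,\,U_1),\qquad(0,\,U_2),\qquad\Big(\frac{R_2-d^*}{\tau_0},\,0\Big).
\end{equation}
Here $U_1=2V$, $U_2=4V+3R_1/\tau_0$ and $R_i=U_i\tau_0/\Theta_i$, where $\Theta_i$ is the bearing increment on the leg with speed $U_i$.

At time $t_0$, choose the branch of the bearing with $|\theta^*-\theta_m|\leq\pi$. Set
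\[
\kappa=V+\frac{3d^*}{T_c},\quad S=2\kappa,\quad T_1=\min\Big\{1,\frac{d^*}{16S}\Big\},\quad t_1=t_0+T_1,\quad t_2=t_0+2T_1 .
\]
Both tracking laws use
\begin{equation}\label{eq:radial}
u_r=\kappa q,\qquad |q|\leq1,\qquad q=0\ \text{ on }[t_0,t_2).
\end{equation}
They differ in how they obtain $q=\sign\delta$ from bearings.

\subsection{Relay Controller}

Let $\alpha=1$ and let $\theta^*$ be a $1$-rough ratchet. We propose
\begin{equation}\label{eq:relay}
u_t=d^*\dot\theta^*+\lambda\sig^{1/2}(e)+z,\qquad \dot z\in k\Sign(e),\qquad q\in\Rel[e]\quad(t\geq t_2),
\end{equation}
with $z(t_0)=0$. The \textit{ideal relay} $\Rel[e](t)$ equals $\{1\}$ if, on every sufficiently short interval $[t-\epsilon,t]$, the signal $e$ is nonnegative and not identically zero. It equals $\{-1\}$ if the same holds for $-e$, and $[-1,1]$ otherwise.

We also analyze its realization by an ordinary \textit{hysteresis relay} of half-width $h>0$. This relay runs from time $t_0$ with an arbitrary initial value in $\{-1,1\}$. It is set to $1$ when $e\geq h$ and to $-1$ when $e\leq-h$, and otherwise keeps its value.

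With $F=Md^*/2+(S+V)\Omega+L$, the gains are chosen so that
\begin{equation}\label{eq:gains}
c=\sqrt{6kd^*},\quad\lambda=2c+2V,\quad k\geq6F,\quad kT_1\geq2\Gamma,\quad\text{where }\Gamma=\frac{d^*\Omega}{4}+V+c\sqrt\pi .
\end{equation}
Since $\Gamma=O(\sqrt k)$, every sufficiently large $k$ is admissible.

\subsection{Multiscale Controller}

Let $\theta^*$ be any $\alpha$-rough profile. The tangential input is
\begin{equation}\label{eq:tang}
u_t\in K\Sign(\theta^*-\theta_m),\qquad K=\kappa+2d^*(\Omega+4/T_1).
\end{equation}
The agent records
\begin{equation}\label{eq:s}
s(t)=\int_{t_0}^t u_t(t')\,\mathrm dt'-d^*\theta^*(t).
\end{equation}
Put $C_1=2L+(S+V)\Omega$ and $C_2=6d^*+2S+4V+2(K+\kappa)$. For each \textit{level} $n\geq0$, divide time into cells $[ig_n,(i+1)g_n]$ of length $g_n=2^{-n-1}T_1$. By Lemma~\ref{lem:rough}, we can fix in advance a number $m_n>0$ and a test interval $I$ in each cell such that
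\begin{equation}\label{eq:test}
|\Delta_I\theta^*|\geq m_n,\qquad C_1\tau_I^{1+\alpha}\leq Sg_n|\Delta_I\theta^*| .
\end{equation}
For $t\geq t_2$, take the test interval of the last completed cell of level $n$ and define
\[
\hat\delta_n(t)=\Delta_Is/\Delta_I\theta^* .
\]
Level $n$ \textit{fires} if $|\hat\delta_n|>4Sg_n$. In case of equality, either outcome of that test is allowed. The radial decision is
\begin{equation}\label{eq:multi}
q(t)=\sign\hat\delta_n(t)\quad\text{for the smallest level $n$ that fires,}
\end{equation}
and $q(t)\in[-1,1]$ if no level fires. The \textit{$N$-level truncation} uses only $n\leq N$ and sets $q=0$ if none of these fires.

\section{STABILITY ANALYSIS}

Section~\ref{sec:prelim} shows that both laws detect the sign of $\delta$ while the agent is near the orbit. Section~\ref{sec:gen} extends this to all times and establishes existence of solutions. Section~\ref{sec:main} states the theorems.

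\begin{assumption}\label{as:target}
The target belongs to $\mathcal X_\alpha$, the constants $\alpha,V,L$ are known, and $d(0)>0$.
\end{assumption}

\begin{assumption}\label{as:noise}
Bearings are exact during acquisition and under the relay controller. Under the multiscale controller, $\varepsilon(K+\kappa)\leq d^*/T_c$.
\end{assumption}

No relation between $V$ and the orbital speed $\omega^*d^*$ is imposed.

\subsection{Preliminary Results}\label{sec:prelim}

\begin{lemma}\label{lem:acq}
Under \eqref{eq:acq}, $d\geq\min\{d(0),d^*/2\}$ on $[0,t_0]$ and $|\delta(t_0)|\leq d^*/4$.
\end{lemma}

\begin{proof}
Let $\ell=V\tau_0\leq d^*/12$. On the first leg $\dot d\geq d^*/\tau_0$, so $d(\tau_0)\geq d^*$. On the next two legs $|\dot d|\leq V$, so $d\geq d^*-2\ell$. Since $U_i-v_t>0$, the mean value theorem applied to $\Theta_i=\int(U_i-v_t)/d$ gives a time $\xi_i$ in the corresponding leg with
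\[
|d(\xi_i)-R_i|\leq R_iV/U_i\leq R_i/2 .
\]
Hence $R_2\leq2d(\xi_2)\leq2d(\xi_1)+4\ell\leq3R_1+4\ell=U_2\tau_0$. It follows that $|d(\xi_2)-R_2|\leq\ell$. Therefore $R_2\geq d^*-3\ell$ and $|d(3\tau_0)-R_2|\leq2\ell$. On the last leg, $d$ stays within $3\ell$ of the linear interpolation from $R_2$ to $d^*$. This proves both claims.
\end{proof}

For the rest of this subsection, consider a tracking stage with $|\delta(t_0)|\leq d^*/4$ and \emph{any} measurable $q$ satisfying \eqref{eq:radial}. We work on the maximal interval $[t_0,\mathcal T)$ on which the solution is defined and $|\delta|<d^*/2$. On this interval, $|\dot\delta|\leq V+\kappa+d^*/T_c\leq S$.

\begin{lemma}\label{lem:diff}
Under either tracking law, let $I\subset[t_0,\mathcal T)$ have $\tau_I\leq1$, and suppose $|e|,|\nu|\leq\bar\varepsilon$ on $I$. Then the signal \eqref{eq:s} satisfies
\[
|\Delta_Is-\delta(t_I)\Delta_I\theta^*|\leq C_1\tau_I^{1+\alpha}+C_2\bar\varepsilon .
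\]
\end{lemma}

\begin{proof}
Write $\tau=\tau_I$. Let $\chi$ be $1$ on the right half of $I$ and $-1$ on the left half, so that $\Delta_If=\int_I\chi\dot f$ and $\int_I\chi=0$. By \eqref{eq:polar},
\[
\dot s-\delta(t_I)\dot\theta^*=\big(\delta-\delta(t_I)\big)\dot\theta^*+v_t-d\,\dot e-\zeta_t .
\]
We integrate each term against $\chi$. The first contributes at most $S\Omega\tau^2$. Since
\[
|v_t(t)-v_t(t_I)|\leq L\tau^\alpha+V(\Omega|t-t_I|+2\bar\varepsilon),
\]
the second contributes at most $2L\tau^{1+\alpha}+V\Omega\tau^2+4V\tau\bar\varepsilon$. Integration by parts on each half bounds the third by $(6d^*+2S\tau)\bar\varepsilon$. The fourth contributes at most $2\tau(K+\kappa)\bar\varepsilon$, and is absent under the relay controller. Adding these bounds and using $\tau\leq1$ proves the lemma.
\end{proof}

The next lemma is the central step. A sudden rise of $\dot\theta^*$ makes the bearing lag if the agent is too far away, and lead if it is too close. The super-twisting loop absorbs the slow decrease of $\dot\theta^*$ and the target acceleration without ever producing an error of the opposite sign.

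\begin{lemma}\label{lem:oneside}
Under the tangential law in \eqref{eq:relay} with the gains \eqref{eq:gains},
\begin{equation}\label{eq:oneside}
c\sqrt{e_+(t)}\leq2\Omega\,\delta_+(t),\qquad c\sqrt{e_-(t)}\leq2\Omega\,\delta_-(t),\qquad t\in[t_1,\mathcal T).
\end{equation}
\end{lemma}

\begin{proof}
Part I derives the error dynamics, Part II bounds an auxiliary signal, and Part III bounds $e$.

\textbf{Part I.} Let $v_t^*=\bar{\bm\varphi}(\theta^*)^\top\dot{\bm x}$ and $w=\delta\dot\theta^*+v_t^*-z$. The signal $w$ is right-continuous. Since $|v_t-v_t^*|\leq V\min\{|e|,2\}\leq2V|e|^{1/2}$, equations \eqref{eq:polar} and \eqref{eq:relay} give
\begin{equation}\label{eq:edyn}
d\,\dot e=w-\tilde\lambda(t)\sig^{1/2}(e),\qquad 2c\leq\tilde\lambda(t)\leq2c+4V .
\end{equation}
By \eqref{eq:ratchet} and the product rule,
\begin{equation}\label{eq:wdyn}
w(t)=w(t_0)+\int_{(t_0,t]}\delta\,\mathrm d\sigma+\int_{t_0}^t(f-\dot z)\,\mathrm dt',
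\end{equation}
where $f=-M\delta+\dot\delta\dot\theta^*+\dot v_t^*$ satisfies $|f|\leq F$.

The measure $\mathrm d\sigma$ gives $[t',t]$ mass at most $M(t-t')+2\Omega$. On that interval, $\delta_+\leq\min\{d^*/2,\ \delta_+(t)+S(t-t')\}$. Therefore
\begin{equation}\label{eq:mass}
\int_{[t',t]}\delta_+\,\mathrm d\sigma\leq2\Omega\delta_+(t)+\Big(\frac{Md^*}{2}+2\Omega S\Big)(t-t')\leq2\Omega\delta_+(t)+2F(t-t').
\end{equation}

\textbf{Part II.} Define
\[
G=w+c\sqrt{e_-},\qquad B(t)=2\Omega\delta_+(t)+\big(\Gamma-k(t-t_0)/2\big)_+ .
\]
We claim that $G\leq B$ on $[t_0,\mathcal T)$. Note that $G(t_0)\leq\Gamma$. By \eqref{eq:wdyn}, the function $Y(t)=G(t)-\int_{(t_0,t]}\delta\,\mathrm d\sigma$ is continuous, and it is locally absolutely continuous where $e\neq0$. Consider an open interval on which $G>0$.

Where $e>0$, we have $\dot Y=f-k\leq F-k$. Where $e<0$, put $r=\sqrt{-e}$. Then $w>-cr$, and \eqref{eq:edyn} with $d\leq3d^*/2$ gives
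\[
c\dot r=-\frac{c(w+\tilde\lambda r)}{2dr}\leq-\frac{c^2}{3d^*}=-2k .
\]
Hence $\dot Y=f+k+c\dot r\leq F-k$ here as well. At a zero of $e$ we have $w=G>0$, so \eqref{eq:edyn} and right-continuity give $e>0$ immediately afterwards. The zeros of $e$ in the interval are thus countable. A continuous function whose upper right Dini derivative is nonpositive outside a countable set is nonincreasing. So $Y(t)+(k-F)t$ is nonincreasing on the closure of the interval.

Now let $G(t)>0$. If $G>0$ throughout $[t_0,t]$, then \eqref{eq:mass} gives
\[
G(t)\leq\Gamma+2\Omega\delta_+(t)-(k-3F)(t-t_0)\leq B(t).
\]
Otherwise, let $t'$ be the supremum of the earlier times at which $G\leq0$. Either $G(t')\leq0$ or the left limit of $G$ at $t'$ is nonpositive. In both cases,
\[
G(t)\leq\int_{[t',t]}\delta_+\,\mathrm d\sigma-(k-F)(t-t')\leq2\Omega\delta_+(t)\leq B(t).
\]

\textbf{Part III.} The continuous function $H=c\sqrt{e_+}-B$ satisfies $H(t_0)\leq0$. Where $H>0$, we have $e>0$ and $w=G\leq B<c\sqrt e$. By \eqref{eq:edyn}, $c\sqrt e$ then decreases at a rate of at least $c^2/(3d^*)=2k$. Since $|\dot B|\leq2\Omega S+k/2<k$, we get $\dot H<0$ almost everywhere on $\{H>0\}$. Hence $H\leq0$ throughout.

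For $t\geq t_1$ we have $B=2\Omega\delta_+$ by \eqref{eq:gains}, which proves the first inequality in \eqref{eq:oneside}. Equations \eqref{eq:edyn} and \eqref{eq:wdyn} are unchanged when $e,w,\delta,f,z$ all change sign. This gives the second.
\end{proof}

The bearing error therefore never has the wrong sign. Roughness ensures that it cannot remain zero either.

\begin{lemma}\label{lem:detect}
Under the hypotheses of Lemma~\ref{lem:oneside}, the following hold for $t\in[t_2,\mathcal T)$.
\begin{enumerate}
\item[(a)] If $\delta(t)\neq0$, then $\Rel[e](t)=\{\sign\delta(t)\}$.
\item[(b)] For every $\eta\in(0,ST_1]$ there is $h_0>0$, independent of the target and the solution, such that a hysteresis relay with $h\leq h_0$ outputs $\sign\delta(t)$ whenever $|\delta(t)|>2\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Here $\dot s=\lambda\sig^{1/2}(e)+z$. If $|e|\leq h$ on $I$ and $\tau_I\leq1$, then $|\Delta_Is|\leq2\lambda\sqrt h+k\tau_I^2$. Lemma~\ref{lem:diff} gives
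\begin{equation}\label{eq:quiet}
|\delta(t_I)|\,|\Delta_I\theta^*|\leq(C_1+k)\tau_I^2+C_2h+2\lambda\sqrt h .
\end{equation}
Apply Lemma~\ref{lem:rough} with $g=\eta/S\leq T_1$ and $R=2(C_1+k)/\eta$ to obtain $m$. Choose $h_0>0$ with $C_2h_0+2\lambda\sqrt{h_0}<\eta m/2$. By \eqref{eq:quiet}, every interval of length $g$ on which $|\delta|\geq\eta$ contains a time with $|e|>h_0$.

Suppose $\delta(t)>2\eta$. Then $\delta>\eta$ on $[t-g,t]\subset[t_1,\mathcal T)$. On this interval $e\geq0$ by Lemma~\ref{lem:oneside}, and $e>h_0$ somewhere. The hysteresis relay is thus set to $1$ and is not reset. The case $\delta(t)<-2\eta$ is symmetric, which proves (b). If $\delta(t)\neq0$, the same reasoning applies to all sufficiently small $\eta$, which proves (a).
\end{proof}

\begin{lemma}\label{lem:multi}
Under \eqref{eq:tang}, $|e|\leq\varepsilon$ on $[t_1,\mathcal T)$. Suppose moreover that
\begin{equation}\label{eq:reliable}
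C_2\varepsilon<Sg_jm_j,\qquad j=0,\dots,n .
\end{equation}
Then \eqref{eq:multi}, and each truncation with $N\geq n$, gives $q(t)=\sign\delta(t)$ at every $t\in[t_2,\mathcal T)$ with $|\delta(t)|>2^{-n}d^*/4$.
\end{lemma}

\begin{proof}
If $|e|>\varepsilon$, then $u_t=K\sign e$. By \eqref{eq:polar}, $|e|$ then decreases at a rate of at least $(K-\kappa)/(2d^*)-\Omega=4/T_1$. Since $|e(t_0)|\leq\pi+\varepsilon$, the first claim follows.

For $t\geq t_2$, the test used by level $j$ lies in $[t-2g_j,t]\subset[t_1,\mathcal T)$. Lemma~\ref{lem:diff}, \eqref{eq:test} and \eqref{eq:reliable} yield
\begin{equation}\label{eq:esterr}
|\hat\delta_j(t)-\delta(t)|\leq2Sg_j+Sg_j+C_2\varepsilon/m_j<4Sg_j,\qquad j\leq n .
\end{equation}
Any level $j\leq n$ that fires therefore has the correct sign. If $|\delta(t)|>2^{-n}d^*/4\geq8Sg_n$, then level $n$ fires, so the smallest firing level is at most $n$.
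\end{proof}

\subsection{Generalization}\label{sec:gen}

\begin{lemma}\label{lem:radial}
Let $\eta\in[0,d^*/4]$. Suppose $q=\sign\delta$ at almost every $t\in[t_2,\mathcal T)$ with $|\delta(t)|>\eta$. Then $|\delta|\leq3d^*/8$ for as long as the solution is defined, and $|\delta(t)|\leq\eta$ for $t\geq T_c$.
\end{lemma}

\begin{proof}
On $[t_0,t_2]$ we have $|\delta|\leq d^*/4+2ST_1\leq3d^*/8$. Afterwards, wherever $|\delta|>\eta$,
\[
\frac{\mathrm d}{\mathrm dt}|\delta|\leq V+\frac{d^*}{T_c}-\kappa=-\frac{2d^*}{T_c}.
\]
So $|\delta|$ never reaches $d^*/2$, and $|\delta|\leq\eta$ from time $t_2+3T_c/16$ on. Finally, $t_2\leq T_c/2+T_c/48$.
\end{proof}

\begin{lemma}\label{lem:exist}
If $|\delta(t_0)|\leq d^*/4$, a solution exists on $[t_0,\infty)$ under \eqref{eq:relay}, both with the ideal relay and with a hysteresis relay of small width. The same holds for the multiscale controller and its truncations if \eqref{eq:reliable} holds for $n=0$.
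\end{lemma}

\begin{proof}
In all cases, the preceding lemmas keep $d$ in a compact subset of $(0,\infty)$. The other states cannot escape in finite time, because $|\dot z|\leq k$ and $\dot e$ grows at most linearly in $(e,z)$.

\textit{Ideal relay.} Take a solution of the standard inclusion obtained by replacing $q\in\Rel[e]$ with $q\in\Sign(\delta)$ for $t\geq t_2$. Along it, $\delta$ is nonzero on some interval $[t_2,t^*)$, possibly empty, and zero afterwards. Before $t^*$, Lemma~\ref{lem:detect}(a) gives $q\in\Rel[e]$. After $t^*$, Lemma~\ref{lem:oneside} gives $e=0$, so $\Rel[e]=[-1,1]$. This motion therefore solves \eqref{eq:relay}.

\textit{Hysteresis relay and truncations.} Here $q$ is piecewise constant, with finitely many switches in bounded time. Solutions are obtained by concatenation.

\textit{Multiscale controller.} Take a solution of each $N$-level truncation. The signals $(d,\theta,s)$ are uniformly Lipschitz, and $(q,u_t)$ are uniformly bounded. Along a subsequence, the former converge locally uniformly and the latter converge weak-$*$. By a diagonal argument, we may also assume that each of the countably many tests eventually has a fixed outcome. These outcomes are admissible for the limit, since ties may be resolved either way.

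The dynamics are affine in $(q,u_t)$, so the limit satisfies them. At times when some level fires in the limit, the approximating values of $q$ eventually equal \eqref{eq:multi}. At times when the limit has $\theta_m\neq\theta^*$, the approximating values of $u_t$ eventually equal \eqref{eq:tang}. By dominated convergence, the limit obeys both laws almost everywhere.
\end{proof}

\subsection{Main Results}\label{sec:main}

\begin{theorem}\label{thm:iff}
Suppose Assumption~\ref{as:target} holds and bearings are exact. For any $d^*,T_c>0$ and any profile $\theta^*$, Problem~\ref{prob} is solvable if and only if $\theta^*$ is $\alpha$-rough. More precisely:
\begin{enumerate}
\item[(a)] If $\theta^*$ is $\alpha$-rough, acquisition followed by the multiscale controller solves Problem~\ref{prob}, with $d(t)\geq\min\{d(0),d^*/2\}$ for all $t$.
\item[(b)] Otherwise, no controller that enforces $\theta=\theta^*\pmod{2\pi}$ after a finite time can ensure even $d(t)\to d^*$ for all targets in $\mathcal X_\alpha$.
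\end{enumerate}
\end{theorem}

\begin{proof}
(a) Lemmas~\ref{lem:acq} and \ref{lem:exist} give existence. For $\varepsilon=0$, condition \eqref{eq:reliable} holds for every $n$. By Lemma~\ref{lem:multi}, $e=0$ after $t_1$, and $q=\sign\delta$ after $t_2$ whenever $\delta\neq0$. Lemma~\ref{lem:radial} with $\eta=0$ completes the proof.

(b) Let $\theta^*$ be $C^{1,\alpha}$ on an open interval $J$, which we take shorter than the period. Choose a stationary target $\bm x$ and a solution with $\bm\varphi(\theta)=\bm\varphi(\theta^*)$ for $t\geq t^*$. Fix a nonzero smooth nonnegative bump supported in $J$. Let $\psi$ be the sum of its periodic translates that lie after $t^*$, and define
\[
\bm x_a(t)=\bm x+a\,\psi(t)\,\bm\varphi(\theta^*(t)),\qquad a>0 .
\]
On different translates of $J$, the functions $\psi\bm\varphi(\theta^*)$ differ only by a rotation. The derivative of $\psi\bm\varphi(\theta^*)$ is therefore bounded and globally $\alpha$-H\"older, so $\bm x_a\in\mathcal X_\alpha$ for small $a$.

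Since $\bm x_a-\bm y=(d+a\psi)\bm\varphi(\theta)$, both targets produce the same measurements along $\bm y$. The same agent motion is thus a solution for $\bm x_a$. The two distances $d$ and $d+a\psi$ cannot both tend to $d^*$.
\end{proof}

\begin{remark}\label{rem:ghost}
Part (b) shows that the specification $d=d^*$, $\dot\theta=\omega^*$ of \cite{source} cannot be met on $\mathcal X_1$, however small $V$ and $L$ are. The same ghost, with one bump and with $\theta$ in place of $\theta^*$, also applies when no profile is prescribed. It shows that $d=d^*$ after a finite time cannot be guaranteed on $\mathcal X_1$ by an agent with bounded acceleration. Nor can an agent with locally bounded velocity guarantee it against all $V$-Lipschitz target paths. Thus the case $\alpha=0$ cannot be added to Theorem~\ref{thm:iff}(a).
\end{remark}

\begin{theorem}\label{thm:relay}
Suppose Assumption~\ref{as:target} holds with $\alpha=1$, bearings are exact, and $\theta^*$ is a $1$-rough ratchet. Then acquisition followed by \eqref{eq:radial}--\eqref{eq:gains} solves Problem~\ref{prob}, with $d(t)\geq\min\{d(0),d^*/2\}$ for all $t$. With a hysteresis relay of half-width $h$ in place of the ideal relay,
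\[
\sup_{t\geq T_c}\big(|\delta(t)|+|e(t)|\big)\to0\quad\text{as }h\to0,
\]
uniformly over targets, initial positions and solutions.
\end{theorem}

\begin{proof}
Existence follows from Lemmas~\ref{lem:acq} and \ref{lem:exist}. For the ideal relay, Lemmas~\ref{lem:detect}(a) and \ref{lem:radial} give the distance bound and $\delta=0$ for $t\geq T_c$. Then $e=0$ by \eqref{eq:oneside}. For the hysteresis relay, fix $\eta\in(0,ST_1]$ and let $h\leq h_0$. Lemmas~\ref{lem:detect}(b) and \ref{lem:radial} give $|\delta|\leq2\eta$ for $t\geq T_c$, and \eqref{eq:oneside} gives $|e|\leq(4\Omega\eta/c)^2$.
\end{proof}

\begin{theorem}\label{thm:noise}
Suppose Assumptions~\ref{as:target} and \ref{as:noise} hold, $\theta^*$ is $\alpha$-rough, and the multiscale controller starts with $|\delta(t_0)|\leq d^*/4$. If the noise level satisfies \eqref{eq:reliable}, then a solution exists on $[t_0,\infty)$, and every solution satisfies
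\[
|\delta(t)|\leq2^{-n}d^*/4,\qquad|e(t)|\leq\varepsilon,\qquad t\geq T_c .
\]
The same holds for each truncation with $N\geq n$. In particular, the error of the full controller, which does not depend on $\varepsilon$, tends to zero uniformly as $\varepsilon\to0$.
\end{theorem}

\begin{proof}
Combine Lemmas~\ref{lem:multi}, \ref{lem:radial} and \ref{lem:exist}. For each fixed $n$, condition \eqref{eq:reliable} holds once $\varepsilon$ is small enough.
\end{proof}

By Remark~\ref{rem:ghost}, bounded agent acceleration is incompatible with exactness on $\mathcal X_1$. Our last theorem shows that it is compatible with exactness against smoother targets. Unlike the preceding designs, this one differentiates noise-free signals.

\begin{theorem}\label{thm:double}
Let $\ddot{\bm y}=\bm u$, $\dot{\bm y}(0)=\bm0$ and $|\delta(0)|\leq d^*/4$, with exact bearings. Suppose $\|\dot{\bm x}\|\leq V$, and $\ddot{\bm x}$ is bounded and $\alpha$-H\"older, all with known constants. Let the desired angular velocity $\varpi$ be a periodic $\alpha$-rough profile. Then for every $T_c>0$ there is a causal controller with bounded input such that $d\geq d^*/2$ at all times, and $d=d^*$ and $\dot\theta=\varpi$ for $t\geq T_c$.
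\end{theorem}

\begin{proof}
The relative dynamics are
\[
\ddot\delta=p-u_r,\qquad d\,\ddot\theta=u_t-r,\qquad p=\bm\varphi^\top\ddot{\bm x}+d\dot\theta^2,\qquad r=\bar{\bm\varphi}^\top\ddot{\bm x}+2\dot\delta\dot\theta .
\]
We choose $S,T_1,K,\kappa$ anew. Put $W=\max\{\sup|\varpi|,2V/d^*\}\geq|\dot\theta(0)|$. Take $\beta$ so large that $S:=\beta\sqrt{d^*/2}\geq2V$ and $2\sqrt{d^*/2}/\beta\leq T_c/2$. In the region $|\delta|\leq d^*/2$, $|\dot\delta|\leq2S$, $|\dot\theta|\leq2W$, we have $|p|,|r|\leq\bar p$ for a known $\bar p$. The estimates below keep the motion in the interior of this region, so they hold for all time.

Take $T_1\leq\min\{1,T_c/8\}$ with $2T_1\bar p\leq V$ and $2T_1S\leq d^*/16$. Set $u_r=0$ on $[0,2T_1]$, so that $|\dot\delta|\leq S$ and $|\delta|\leq5d^*/16$ there. Let $\kappa=\bar p+b$, where $b\geq\max\{\beta^2/2,\ 2S/T_1\}$. From time $0$, apply $u_t\in K\Sign(\varpi-\dot\theta)$ with
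\[
K\geq\bar p+2d^*\big(\|\dot\varpi\|_\infty+2W/T_1\big).
\]
Then $|\dot\theta|\leq W$, and $\dot\theta=\varpi$ for $t\geq T_1$.

After $T_1$, the signal $s=\int u_t-d^*\varpi$ satisfies $\dot s=\delta\dot\varpi+r$. If $|u_r|\leq\kappa$, then $\ddot\delta$ is bounded, so $r$ is $\alpha$-Hölder with a known constant. As in Lemma~\ref{lem:diff},
\[
|\Delta_Is-\delta(t_I)\Delta_I\varpi|\leq C\tau_I^{1+\alpha}\qquad(\tau_I\leq1)
\]
for a known $C$. Choose tests as in \eqref{eq:test}, with $\varpi$ and $C$ in place of $\theta^*$ and $C_1$. As in \eqref{eq:esterr}, $\hat\delta_n(t)\to\delta(t)$ for $t\geq2T_1$. The agent therefore knows $\delta$, and hence its left derivative $\dot\delta$, for $t>2T_1$.

From then on, apply $u_r\in\kappa\Sign(\Xi)$ with $\Xi=\delta+\dot\delta|\dot\delta|/\beta^2$. The closed loop coincides with a standard state-feedback inclusion, so solutions exist. While $\Xi>0$, we have $\ddot\delta\leq-b$ and $\dot\delta>-S$, and symmetrically while $\Xi<0$. Hence $\Xi$ reaches zero within $2S/b\leq T_1$. Meanwhile $|\dot\delta|\leq S$ and $|\delta|\leq3d^*/8$.

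Wherever $\Xi\neq0$, the derivative of $|\Xi|$ is at most $|\dot\delta|(1-2b/\beta^2)\leq0$. So $\Xi$ remains zero, that is, $\dot\delta=-\beta\sig^{1/2}(\delta)$. Thus $\delta$ vanishes after a further time of at most $T_c/2$, and $3T_1+T_c/2<T_c$.
\end{proof}

\section{EXAMPLES}\label{sec:examples}

This section gives two explicit profiles. For any $\omega^*$ and any $\rho>0$, both satisfy $|\dot\theta^*-\omega^*|<\rho$.

\subsection{A Ratchet Profile}

With $\{\cdot\}$ denoting the fractional part, let
\[
\dot\theta^*(t)=\omega^*+\rho\sum_{j\geq0}3^{-j}\Big(\frac12-\{2^jt\}\Big).
\]
The sum has period one and mean zero. It has the form \eqref{eq:ratchet} with $M=3\rho$, and it jumps upward at every dyadic rational. So $\theta^*$ is a $1$-rough ratchet, and Theorem~\ref{thm:relay} applies. The radius requirement of \cite{source} can therefore be met exactly for every target in $\mathcal X_1$, with its angular velocity requirement relaxed by an arbitrarily small amount.

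\subsection{A Profile for Noisy Bearings}

Let $\Lambda(t)$ be the distance from $t$ to the nearest integer, and consider the Takagi-type profile
\begin{equation}\label{eq:takagi}
\theta^*(t)=\omega^*t+\sum_{j\geq0}a_jg_j\Lambda(t/g_j),\qquad a_j=\frac{\rho}{2(j+1)^2}.
\end{equation}

\begin{proposition}
The profile \eqref{eq:takagi} is $\alpha$-rough for every $\alpha\in(0,1]$. Its tests can be chosen so that, in the setting of Theorem~\ref{thm:noise} and for all sufficiently small $\varepsilon>0$,
\[
\sup_{t\geq T_c}|\delta(t)|\leq C\,\varepsilon^{\alpha/(1+\alpha)}\log^2(1/\varepsilon),
\]
where $C$ depends only on the design data.
\end{proposition}

\begin{proof}
Let $I$ be a cell of level $j$. Terms of \eqref{eq:takagi} with smaller index are affine on $I$. Those with larger index vanish at its endpoints and midpoint. Hence $|\Delta_I\theta^*|=a_jg_j$. Since $a_jg_j^{-\alpha}\to\infty$, the profile is rough.

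For level $n$, use as tests cells of level $j$, where $j\geq n$ is the least index with $C_1g_j^\alpha\leq Sg_na_j$. Then \eqref{eq:test} holds with $m_n=a_jg_j$, and $j=O(n+1)$. Moreover, $g_j^\alpha\geq c_1g_na_j$ for a constant $c_1>0$. This follows from minimality if $j>n$, and from $g_n^\alpha\geq g_n$ if $j=n$. Therefore
\[
g_nm_n\geq c_2\big(2^{-n}(n+1)^{-2}\big)^{(1+\alpha)/\alpha}
\]
for a constant $c_2>0$. The right-hand side decreases in $n$. So \eqref{eq:reliable} holds whenever $2^{-n}(n+1)^{-2}>c_3\varepsilon^{\alpha/(1+\alpha)}$, for a suitable $c_3$. Apply Theorem~\ref{thm:noise} with the largest such $n$, which is $O(\log(1/\varepsilon))$.
\end{proof}

Adding the constant $\omega^*$ to the sum in \eqref{eq:takagi} gives an admissible $\varpi$ for Theorem~\ref{thm:double}.

\section{CONCLUDING REMARKS}

Exact bearing-only circumnavigation does not require a target motion model. For a single integrator with exact bearings and known bounds on the target's speed and acceleration, it is possible along a periodically modulated profile precisely when the bearing rate is nowhere Lipschitz. It is then achieved within a predefined time. For ratchet profiles, the tracking feedback reduces to a super-twisting loop and a relay.

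The results are theoretical. Zero error is a property of the ideal laws, while the hysteresis and finite-level versions approach it uniformly. The acquisition speed grows with the initial distance, and noise was analyzed only for the multiscale tracking stage. Further work could address noise under the relay controller, unknown motion bounds, a derivative-free law for double integrators, and flight tests.

\end{document}
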